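\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
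\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\bf Scattering by Noise and Observability with Loss of Derivatives for Stochastic Hyperbolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We show that suitable multiplicative noise can replace the geometric conditions in observability estimates for hyperbolic equations on smooth bounded domains, at the price of finitely many derivatives. Suppose that the noise coefficient has regularity exactly $C^\alpha$, $\alpha>0$, in a uniform microlocal sense, as almost every $C^\alpha$ function does, and that the other lower order coefficients are adapted and smooth in space. Then, under an energy bound, the initial state depends H\"older continuously in mean square on the observation on \emph{any} open subset of the domain or of its boundary, once the time exceeds twice the largest distance to that subset. For deterministic, time independent coefficients and no first order terms, we obtain a linear observability inequality with a finite loss of derivatives. For the wave equation in a convex planar domain and large time, such an inequality holds from any interior open set also for every smooth noise coefficient $b(x)$ with nonvanishing normal derivative. Without noise these conclusions fail in a disk. We also treat a state observation problem for a class of semilinear equations.
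\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93B07, 60H15, 35L05, 35A21.

\medskip
\noindent{\bf Key Words}. Stochastic hyperbolic equation, observability, H\"older stability, propagation of singularities, state observation problem.

\section{Introduction}

Fix $T>0$ and a bounded domain $G\subset\R^n$, $n\ge2$, with $C^\infty$ boundary $\Gamma$ and outer unit normal $\nu$. We work on a filtered probability space $(\Omega,\cF,\{\cF_t\}_{t\ge0},P)$ satisfying the usual conditions and carrying a real $\{\cF_t\}$-Brownian motion $B$. The symbols $L^2_\cF(0,T;H)$ and $L^\infty_\cF(0,T;H)$ stand for the measurable adapted processes whose $H$-norm is square integrable, respectively essentially bounded, on $(0,T)\times\Omega$.

Let $(b^{ij})$ be a positive definite symmetric matrix with entries in $C^\infty(\overline G)$, and put $Lz=-\sum_{i,j}(b^{ij}z_i)_j$, where $z_i=\pa z/\pa x_i$. We study the equation considered by L\"u \cite{Lu}:
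\begin{equation}\label{eq}
\begin{cases}
dz_t+Lz\,dt=(b_1z_t+b_2\cdot\nabla z+b_3z+f)\,dt+(b_4z+g)\,dB(t)&\text{in }(0,T)\times G,\\
z=0&\text{on }(0,T)\times\Gamma,\\
z(0)=z_0,\quad z_t(0)=z_1&\text{in }G.
\end{cases}
\end{equation}
The coefficients $b_1,\dots,b_4$ are real, bounded and adapted, $f,g\in L^2_\cF(0,T;L^2(G))$, and $(z_0,z_1)\in L^2(\Omega;\cH^1)$ is $\cF_0$-measurable, where
$$\cH^1=H_0^1(G)\times L^2(G),\qquad \cH^0=L^2(G)\times H^{-1}(G).$$
There is a unique weak solution in the space $H_T$ of adapted processes with $(z,z_t)\in L^2(\Omega;C([0,T];\cH^1))$; see \cite{Zhang}.

Let $\Gamma_0\subset\Gamma$ and $G_0\subset G$ be \emph{arbitrary} nonempty open subsets. Distances are measured along paths in $\overline G$ for the metric $(b^{ij})^{-1}$. The observation $\cN(z)$ and the time $T_*$ are given by either one of the following lines:
\begin{align}
\cN(z)&=\Big|\frac{\pa z}{\pa\nu}\Big|_{L^2_\cF(0,T;L^2(\Gamma_0))},& T_*&=\max_{x\in\overline G}\dist(x,\Gamma_0);\label{obsB}\\
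\cN(z)&=|z|_{L^2_\cF(0,T;L^2(G_0))},& T_*&=\max_{x\in\overline G}\dist(x,G_0).\label{obsI}
\end{align}

Instead of a condition on the geometry we impose one on the noise. For $\alpha>0$, let $C^\alpha(\R^n)$ be the usual Banach space of bounded functions of class $C^\alpha$. We write $\varphi(hD)$ for the Fourier multiplier in $x$ with symbol $\varphi(h\xi)$.

\begin{condition}\label{c1}
For some $\alpha>0$, $b_4\in L^\infty_\cF(0,T;C^\alpha(\R^n))$. For every $\beta>\alpha$ and every nonempty open cone $\cC\subset\R^n\setminus\{0\}$, there are $\varphi_1,\dots,\varphi_J\in C_0^\infty(\cC)$ and $k_0$ such that, for a.e. $(t,\omega)$,
\begin{equation}\label{rough}
\sum_{j=1}^J\big|\varphi_j(2^{-k}D)b_4(t,x)\big|\ge2^{-k\beta},\qquad\forall\,x\in\overline G,\ k\ge k_0 .
\end{equation}
\end{condition}

Thus $b_4$ is no better than $C^\alpha$ at any point or in any direction. This is the typical behavior.

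\begin{proposition}\label{generic}
For every $\alpha>0$, Condition \ref{c1} holds for almost every function $b_4\in C^\alpha(\R^n)$, in the sense of prevalence \cite{HSY}. If $\alpha$ is not an integer and $\{e_j\}$ is a dense sequence in the unit sphere with $e_i\ne\pm e_j$ for $i\neq j$, it holds for
\begin{equation}\label{weier}
b_4(x)=\sum_{j,k\ge1}2^{-j-k\alpha}\cos(2^ke_j\cdot x).
\end{equation}
\end{proposition}

We also need the drift to be smoother in space than the noise. No regularity in time is required.

\begin{condition}\label{c2}
One of the following holds.

{\rm(I)} The coefficients $b_1,b_2,b_3$ are in $L^\infty_\cF(0,T;C^m(\overline G))$ for every $m$, and $T>2T_*$.

{\rm(II)} $\alpha<1$, $b_1=0$, $b_2=0$, $b_3\in L^\infty_\cF(0,T;W^{1,\infty}(G))$, and $T>T_*$.
\end{condition}

Our first result is an observability estimate of H\"older type.

\begin{theorem}\label{t1}
Assume Conditions \ref{c1} and \ref{c2}. There are $C>0$ and $\theta\in(0,1)$ such that every solution of \eqref{eq} satisfies
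\begin{equation}\label{holder}
|(z_0,z_1)|_{L^2(\Omega;\cH^0)}\le C\big(\cN(z)+|f|+|g|\big)^{\theta}\big(|(z_0,z_1)|_{L^2(\Omega;\cH^1)}+|f|+|g|\big)^{1-\theta},
\end{equation}
where $|f|$ and $|g|$ are norms in $L^2_\cF(0,T;L^2(G))$. In the special case
\begin{equation}\label{convex}
\text{{\rm(I)} holds for $G_0$, $G$ is convex, the $b^{ij}$ are constant,}
\end{equation}
and with $|z|_{L^2_\cF(0,T;H^1(G_0))}$ in place of $\cN(z)$, every $\theta\in(0,\frac1{1+\alpha})$ is allowed.
\end{theorem}

For autonomous equations the energy can be removed from the right-hand side. When $b_3=b_3(x)$, let $A$ be the Dirichlet realization of $L-b_3$, choose $c$ with $A+c\ge1$, and set
$$\cH^s=D\big((A+c)^{s/2}\big)\times D\big((A+c)^{(s-1)/2}\big),\qquad s\in\R .$$

\begin{theorem}\label{t2}
Assume Conditions \ref{c1} and \ref{c2}. Let $b_1=0$, $b_2=0$, and let $b_3,b_4$ be deterministic and independent of $t$. There are $C,\sigma>0$ such that every solution of \eqref{eq} satisfies
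\begin{equation}\label{linear}
|(z_0,z_1)|_{L^2(\Omega;\cH^{-\sigma})}\le C\big(\cN(z)+|f|+|g|\big).
\end{equation}
In the case \eqref{convex}, with $|z|_{L^2_\cF(0,T;H^1(G_0))}$ in place of $\cN(z)$, every $\sigma>\alpha$ is allowed.
\end{theorem}

A $C^\infty$ noise coefficient can have the same effect, through its interaction with the boundary.

\begin{theorem}\label{t3}
Let $G$ be convex, $L=-\Delta$, $b_1=b_3=0$, $b_2=0$, and $T>3\diam G$. Let $b_4=b(x)\in C^\infty(\overline G)$ be deterministic, with $\pa b/\pa\nu\ne0$ everywhere on $\Gamma$. Suppose that
\begin{equation}\label{planes}
\text{every two-dimensional plane containing a normal line of $\Gamma$ meets $G_0$.}
\end{equation}
Then \eqref{linear} holds for the observation \eqref{obsI} with $\sigma=7/2$. In particular, for $n=2$ it holds for every nonempty open set $G_0\subset G$.
\end{theorem}

\begin{remark}
In Theorems \ref{t1} and \ref{t2} the noise may be arbitrarily weak and, under {\rm(I)}, may have any prescribed finite number of derivatives. By the finite speed of propagation, the time $T_*$ in {\rm(II)} cannot be lowered. Section \ref{last} shows, in a ball, that the conclusions fail for $b_4=0$, that the thresholds $\frac1{1+\alpha}$ and $\alpha$ are optimal when $\alpha<1$, and that \eqref{planes} cannot be omitted when $n\ge3$.
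\end{remark}

For deterministic waves, observability is governed by the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}. From an arbitrary open set, and for time independent coefficients, one has logarithmic stability \cite{Rob,LL}. This cannot be improved in general \cite{Leb}, although polynomial estimates hold in some weakly trapping geometries \cite{Phung}. With smooth time dependent potentials even uniqueness may fail \cite{AB}, and it may fail under the geometric control condition \cite{LLZZ}. Theorem \ref{t1} allows such potentials.

For \eqref{eq}, observability estimates were obtained by Zhang \cite{Zhang}, by L\"u \cite{Lu}, and by Fu, Liu, L\"u and Zhang \cite{FLLZ}. They lose no derivatives and allow less regular coefficients than ours, so our theorems do not contain them. They require a strictly convex function without critical points, and an observation on or near the whole part of $\Gamma$ where its gradient points outward. The last section of \cite{Lu} asks for observability under weaker conditions and names two obstacles: the lack of a theory of propagation of singularities, and the lack of compactness in $\omega$. Since then, local unique continuation has been studied in \cite{LY}, and Liao and L\"u \cite{LiaoLu} have shown that nondegenerate noise restores it across characteristic surfaces. Propagation along stochastic bicharacteristics for first order equations is treated in \cite{Abou}. We know of no earlier H\"older or finite loss estimate for \eqref{eq} from an arbitrary open set.

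The mechanism is as follows. White noise does not conserve the time frequency of a wave, and a coefficient of finite smoothness does not conserve its direction. Wherever $z\ne0$, the term $b_4z\,dB$ therefore emits waves of polynomially small amplitude in all directions, and some of them travel to the observer. By It\^o's formula their energies add up. This turns each point visible from the observed set into a new observed point, and no compactness argument is needed for Theorems \ref{t1} and \ref{t2}. In Theorem \ref{t3} the emission takes place at the boundary, at angles that violate the law of reflection.

Several ingredients come from earlier work. Section \ref{s3} uses H\"ormander's positive commutator method \cite{H71}. The favorable sign of the It\^o correction was exploited in Carleman estimates by L\"u and Zhang \cite{LZ}. Scattering by coefficients of limited smoothness is a known deterministic effect; see \cite{dHUV}. Boundary derivatives of a multiplier govern its high frequency matrix elements, a fact familiar from bilinear control \cite{BL} and used here for Theorem \ref{t3}.

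Section 2 contains the tools and the proof of Proposition \ref{generic}. The three theorems are proved in Sections 3, 4 and 5. Section 6 treats a semilinear state observation problem, and Section 7 discusses optimality and open questions.

\section{Some Preliminaries}

Extend $(b^{ij})$ to a smooth positive definite matrix on $\R^n$, constant outside a ball. Let $d\in C^\infty(\R^n)$ be positive in $G$, negative off $\overline G$, constant outside a ball, and equal near $\Gamma$ to the signed Riemannian distance to $\Gamma$. Solutions and source terms are extended by zero outside $G$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\R^n)$, and $\tn{u}^2=\E\int_0^T\|u\|^2dt$.

Let $z\in H_T$ solve
\begin{equation}\label{gen}
dz_t+Lz\,dt=\Phi\,dt+\Psi\,dB\quad\text{in }(0,T)\times G,\qquad \Phi,\Psi\in L^2_\cF(0,T;L^2(G)),
\end{equation}
and put $M_z=|(z(0),z_t(0))|_{L^2(\Omega;\cH^1)}+\tn\Phi+\tn\Psi$. The energy and hidden regularity estimates (\cite{Zhang} and \cite[Section 2]{Lu}, where the argument covers all of $\Gamma$) read
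\begin{equation}\label{energy}
|z|_{H_T}+\Big|\frac{\pa z}{\pa\nu}\Big|_{L^2_\cF(0,T;L^2(\Gamma))}\le CM_z .
\end{equation}
Hence the projections of $z$ onto finitely many Dirichlet eigenfunctions of $L$ converge to $z$ in both norms. Applying Green's formula to them, we find that in $H^{-1}(\R^n)$
\begin{equation}\label{whole}
dz_t+Lz\,dt=(\Phi+\Phi_\Gamma)\,dt+\Psi\,dB,\qquad
\Phi_\Gamma=\Big(\sum_{i,j}b^{ij}\nu^i\nu^j\Big)\frac{\pa z}{\pa\nu}\,d\Gamma .
\end{equation}

The first proposition limits concentration at the boundary. For eigenfunctions, a bound of this kind is due to Hassell and Tao \cite{HT}.

\begin{proposition}\label{layer}
For $0<s<1$, $\ \E\int_0^T\int_Gd^{-2-s}z^2\,dxdt\le C_sM_z^2$.
\end{proposition}

\begin{proof}
By Fatou's lemma we may assume that $z$ is a finite combination of eigenfunctions. Let $Z=\sum b^{ij}d_i\pa_j$, so that $Zd=1$ near $\Gamma$. Put $V=d^{1-s}Z$ and $X=V+\frac12\dv V$. Then $(z_t,Xz_t)=0$, and $\|Xz\|\le C|z|_{H^1}$ by Hardy's inequality. It\^o's formula for $(z_t,Xz)$ gives $\E\int_0^T\int_GLz\,Xz\,dxdt\le CM_z^2$.

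Let $\equiv$ denote equality up to $O(|z|^2_{H^1})$. Integrating by parts and using Hardy's inequality again,
\begin{align*}
\int_GLz\,Xz\,dx&=\int_G\sum_{i,j}\Big[\sum_kb^{ij}z_iV^k_jz_k-\tfrac12(Vb^{ij})z_iz_j+\tfrac12b^{ij}z_i(\dv V)_jz\Big]dx\\
&\equiv(1-s)\int_G\Big[d^{-s}(Zz)^2-\frac s2d^{-s-1}zZz\Big]dx .
\end{align*}
With $I=\int_Gd^{-s-2}z^2dx$ we also have $\int_Gd^{-s-1}zZz\,dx\equiv\frac{s+1}2I$. Since
$$(Zz)^2\ge(s+1)d^{-1}zZz-\tfrac14(s+1)^2d^{-2}z^2,$$
it follows that $\int_GLz\,Xz\,dx\ge\frac14(1-s^2)I-C|z|_{H^1}^2$.
\end{proof}

\begin{proposition}\label{weak}
Suppose that $|\Phi|_{H^{-1}(G)}\le C(|(z,z_t)|_{\cH^0}+\|f\|)$. Then, for every nonempty open interval $I\subset(0,T)$,
$$|(z(0),z_t(0))|_{L^2(\Omega;\cH^0)}\le C\big(|z|_{L^2(\Omega\times I\times G)}+\tn f\big).$$
\end{proposition}

\begin{proof}
Give $H^{-1}(G)$ the inner product defined by the inverse of the Dirichlet realization of $L$, and let $e(t)=\E|(z,z_t)|^2_{\cH^0}$. It\^o's formula gives
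$$e'=2\E(z_t,\Phi)_{H^{-1}}+\E|\Psi|^2_{H^{-1}}\ge-Ce-C\E\|f\|^2,$$
so $e(0)\le Ce(t)+C\tn f^2$ for all $t$. For $0\neq\chi\in C_0^\infty(I)$, It\^o's formula for $\chi^2(z_t,z)_{H^{-1}}$ and Young's inequality give $\int\chi^2e\,dt\le C|z|^2_{L^2(\Omega\times I\times G)}+C\tn f^2$. The two bounds imply the claim.
\end{proof}

Next we recall some semiclassical calculus. Fix $0<\kappa<2/3$. For small $h>0$ put
$$\delta=h^\kappa,\qquad\hbar=h/\delta,\qquad\text{so that}\qquad h^{-1}\hbar^3=\delta^{-1}\hbar^2=h^{2-3\kappa}.$$
Let $\cS$ be the class of symbols with $|\pa_x^{\mathbf a}\pa_\xi^{\mathbf b}a|\le C_{\mathbf a\mathbf b}\delta^{-|\mathbf a|}$, uniformly in $h$ and in the parameters $(t,\omega)$. Let $\Op(a)=a^w(x,hD)$ be the Weyl quantization. The dilation $x=\delta\tilde x$ turns this into the standard calculus of bounded symbols with parameter $\hbar$; see \cite[Chapter 4]{Zw}.

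Let $\cK$ be a closed set, possibly depending on $h$ and $t$, inside a fixed compact subset of $\R^n\times(\R^n\setminus\{0\})$. An operator $R$ is \emph{localized in $\cK$} if, for each $N$, it differs from some $\Op(a)$ with $a\in\cS$, $\supp a\subset\cK$, by an operator of norm $O(h^N)$ from $H^{-N}$ to $H^N$. This property is preserved by composition with $h\pa_j$ and with $\Op(\cS)$. Moreover $R=\sum_jR_jh\pa_j$ up to such a remainder, with $R_j$ localized in $\cK$. In particular $\|Ru\|\le Ch|u|_{H^1}$.

\begin{lemma}\label{calc}
Let $a,a'\in\cS$ and $\supp a\subset\cK$.

{\rm1.} There are $R_1,R_2$ localized in $\cK$ such that
$$\Op(a)^2=\Op(a^2)+\hbar^2R_1,\qquad \frac ih[\Op(a'),\Op(a)]=\Op(H_{a'}a)+h^{2-3\kappa}R_2,$$
where $H_{a'}=\pa_\xi a'\cdot\pa_x-\pa_xa'\cdot\pa_\xi$.

{\rm2.} Let $|a'|\ge c>0$ on $\cK$, and let $R$ be localized in $\cK$. For every $N$,
$$\|Ru\|^2+|(Ru,u)|\le C\|\Op(a')u\|^2+Ch^N\|u\|^2 .$$
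If also $a\ge0$, then $(\Op(a)u,u)\ge-C\hbar^2\|\Op(a')u\|^2-Ch^N\|u\|^2$.
\end{lemma}

\begin{proof}
In the Weyl expansion, a square has only even terms and a commutator has only odd terms. This gives part 1. The first bound in part 2 is the elliptic parametrix construction. For the second, the Fefferman--Phong inequality \cite[Theorem 18.6.8]{H3} states that $\Op(a)\ge-C\hbar^2$. Apply it to $\Op(a'')u$, where $a''\in\cS$ equals $1$ near $\cK$ and is compactly supported in $\{|a'|\ge c/2,\ \xi\neq0\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{generic}]
A Borel subset of a Banach space is prevalent if, for some finite dimensional subspace, it has full Lebesgue measure in every translate of that subspace. Countable intersections of prevalent sets are prevalent \cite{HSY}. It is therefore enough to treat one cone $\cC$ and one $\beta>\alpha$.

Choose $\alpha'\in(\alpha,\beta)$, an integer $J>n(1+\beta)/(\beta-\alpha')$, and pairwise nonparallel unit vectors $e_1,\dots,e_J\in\cC$. Let $W_j=\sum_{k\geq1}2^{-k\alpha'}\cos(2^ke_j\cdot x)\in C^\alpha(\R^n)$. Take $\varphi_j$ supported in a small ball around $e_j$, with $\varphi_j(e_j)=2$. The functions satisfying \eqref{rough} for some $k_0$ form a Borel set. For $b\in C^\alpha(\R^n)$ and $\tau\in\R^J$,
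$$\varphi_j(2^{-k}D)\Big(b+\sum_i\tau_iW_i\Big)=2^{-k\alpha'}e^{i2^ke_j\cdot x}\big(\tau_j-\Theta_{jk}(x)\big),$$
where $\Theta_{jk}$ is independent of $\tau$ and has Lipschitz constant at most $C2^{k(1+\alpha')}$. If \eqref{rough} fails at level $k$, there is $x\in\overline G$ with $|\tau_j-\Theta_{jk}(x)|<2^{-k(\beta-\alpha')}$ for all $j$. Covering $\overline G$ by balls of radius $2^{-k(1+\beta)}$, we see that these $\tau$ form a set of measure at most $C2^{kn(1+\beta)-kJ(\beta-\alpha')}$. The Borel--Cantelli lemma proves the first assertion.

The function \eqref{weier} is in $C^\alpha(\R^n)$, as a summable combination of Weierstrass functions. Given $\cC$, choose $e_j\in\cC$ and $\varphi$ with $|\varphi|\le1=\varphi(e_j)$, supported in so small a ball around $e_j$ that it vanishes at $\pm e_i$ for $i\le j+2$, $i\ne j$. Then $|\varphi(2^{-k}D)b_4|\ge(2^{-j-1}-2^{-j-2})2^{-k\alpha}$ everywhere.
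\end{proof}

\section{Proof of Theorem \ref{t1}}\label{s3}

By homogeneity we assume that $|(z_0,z_1)|_{L^2(\Omega;\cH^1)}+\tn f+\tn g=1$, and we put
$$\e=\cN(z)+\tn f+\tn g .$$
Then $z$ solves \eqref{gen} with $M_z\le C$, and $\e\le C$. In case (I) we set $v=z$ and extend $b_1,b_2,b_3$ to $\R^n$ with uniformly bounded derivatives. In case (II), with a view to Section 6, we use only the following properties of the equation:
\begin{equation}\label{caseII}
\begin{gathered}
\Phi=\Phi_0+f,\qquad\Psi=b_4v+g,\qquad|\Phi_0|\le C|z|,\qquad|z|\le C|v|,\\
M_z+|\Phi_0|_{L^2_\cF(0,T;H_0^1(G))}+|v|_{L^2_\cF(0,T;H_0^1(G))}\le C.
\end{gathered}
\end{equation}
They hold with $\Phi_0=b_3z$ and $v=z$. All constants and neighborhoods below are independent of $z$.

A simple geodesic arc from $x_0$ to $x_1$, of length $\ell>0$, is called \emph{admissible} if it is of one of two types:
\begin{itemize}
\item[(a)] it lies in $G$, except that $x_0$ may be on $\Gamma$, in which case the arc is transversal to $\Gamma$;
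\item[(b)] the observation is \eqref{obsB}, $x_0\in G$, and the arc meets $\Gamma$ only in $\Gamma_0$.
\end{itemize}
Fix such an arc and $t_0>0$. Let $\mathcal Z=[t_0-\ell,t_0+\ell]\times\{x_1\}$ in case (I), and $\mathcal Z=\{(t_0+\ell,x_1)\}$ in case (II). We suppose that $\mathcal Z\subset(0,T)\times\R^n$, and we fix $\chi\in C_0^\infty((0,T)\times\R^n)$ equal to $1$ near $\mathcal Z$. For a real even $\psi\in C_0^\infty(\R^n)$ put
$$\cJ_h=\tn{\psi(hD)\chi z_t}+\tn{\psi(hD)\chi\nabla z}+
\begin{cases}\e&\text{for type (a)},\\ h^{-1}\e&\text{for type (b)},\end{cases}
\qquad
\varrho_h=\begin{cases}h^{1+\alpha}&\text{in case (I)},\\ h&\text{in case (II)}.\end{cases}$$

The first step is a propagation estimate. It says that an observation near $x_1$ controls the diffusion term near $x_0$, in the direction of the arc.

\begin{proposition}\label{prop}
There are a neighborhood $I\times U$ of $(t_0,x_0)$ and a nonempty open cone $\cC$ with the following property. Let $\varphi\in C_0^\infty(\cC)$, $0<\kappa<2/3$, and let $\psi=1$ on a sufficiently large ball. Then, for small $h$,
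$$|\varphi(hD)\Psi|_{L^2(\mathcal V_h)}+|\varphi(hD)v|_{L^2(\mathcal V_h)}\le C(\cJ_h+\varrho_h),\qquad \mathcal V_h=\Omega\times I\times\{x\in U:d(x)\ge2\delta\}.$$
\end{proposition}

\begin{proof}
{\bf Step 1. The weight.} Let $p=(\sum b^{ij}\xi_i\xi_j)^{1/2}$. The arc lifts to an injective integral curve of $H_p$ in $\{p=1\}$. Choose flow box coordinates $(r,y)\in\R\times\R^{2n-2}$ around it, so that $H_p=\pa_r$ and the curve is $\{0\le r\le\ell,\ y=0\}$. Extend $r,y$ to be homogeneous of degree zero in $\xi$.

Fix $\eta_0\in(0,1/2)$ so small that the tube $\{-\eta_0\le r\le\ell+\eta_0,\ |y|\le\eta_0\}$ lies in this chart and has the following properties. For type (a), $H_pd>0$ at the points of the tube where $|d|$ is small. For type (b), the projection of the tube meets $\Gamma$ only in $\Gamma_0$.

Let $\zeta\in C^\infty(\R)$ be nondecreasing, positive exactly on $(0,\infty)$, and equal to $1$ on $[1,\infty)$. For $\eta_0/2\le\eta\le\eta_0$ and constants $K,R_0>0$ define
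\begin{align*}
\tilde q_\eta&=e^{Kr}\,w_\eta(t,r)\,\zeta(\eta^2-|y|^2)\,\zeta\big(R_0+\eta-(\log p)^2\big)\,\zeta(d/\delta-1+\eta),\\
q_\eta&=\zeta\big((\ell+\eta-r)/\eta\big)\,\tilde q_\eta ,
\end{align*}
where the factor containing $d$ is omitted for type (b), and
$$w_\eta=\begin{cases}\zeta(r+\eta-t+t_0)\,\zeta(r+\eta+t-t_0)&\text{in case (I)},\\
\zeta(r+\eta)\,\zeta\big(\eta^2-(t-t_0-r)^2\big)&\text{in case (II)}.\end{cases}$$
Then $q_\eta\in\cS$, and $q_{\eta'}\ge c>0$ on $\supp q_\eta$ whenever $\eta<\eta'$. After decreasing $\eta_0$, the time support of $q_\eta$ is compact in $(0,T)$, and $\chi=1$ near the $(t,x)$-projection of $\supp q_\eta\cap\{r\ge\ell\}$.

There are a neighborhood $I\times U_1$ of $(t_0,x_0)$ and a cone $\cC$, independent of $K,R_0,\kappa$, such that
\begin{equation}\label{ell}
q_{\eta_0/2}\ge c>0\quad\text{on }(I\times U_1\times\cC)\cap\{d\ge\delta,\ (\log p)^2\le R_0\}.
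\end{equation}
Let $U\Subset U_1$ be a neighborhood of $x_0$. Given $\varphi$, choose $R_0$ with $(\log p)^2\le R_0$ for $\xi\in\supp\varphi$. We require $\psi=1$ near the shell $\{(\log p)^2\le R_0+1\}$.

In the rest of the proof, the lower sign is used only in case (I). On the tube, and for small $h$, every factor of $\tilde q_\eta$ is nondecreasing along $H_p\pm\pa_t$. Therefore
\begin{equation}\label{escape}
(H_p\pm\pa_t)q_\eta^2=2Kq_\eta^2+\delta^{-1}a_\pm+a_0,
\end{equation}
where $a_\pm,a_0\in\cS$ are supported in $\supp q_\eta$, $a_\pm\ge0$, and $a_0$ is supported in $\{r\ge\ell\}$.

\medskip
{\bf Step 2. The energy identity.} Let $p_0$ be the product of $p$ and a real cutoff in $C_0^\infty(\R^n_\xi\setminus\{0\})$ which equals $1$ near the shell. Put
$$\Lambda=h^{-1}\Op(p_0),\qquad Y_\pm=z_t\mp i\Lambda z .$$
Then $\Lambda$ is self-adjoint, $\tn{Y_\pm}\le C$, and by \eqref{whole}
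$$dY_\pm=(\mp i\Lambda Y_\pm+\tilde\Phi)\,dt+\Psi\,dB,\qquad\tilde\Phi=\Phi+\Phi_\Gamma+(\Lambda^2-L)z .$$
Fix $\eta<\eta'$ and write $Q=\Op(q_\eta)$, $Q'=\Op(q_{\eta'})$. The letter $R$ denotes operators localized in $\supp q_\eta$, and $N$ is as large as we wish. Since $Q$ maps $H^{-1}$ to $L^2$, It\^o's formula applies to $\|QY_\pm\|^2$ and yields
\begin{equation}\label{ito}
0=\E\int_0^T\Big[(P_\pm Y_\pm,Y_\pm)\pm2\operatorname{Re}(QY_\pm,Q\tilde\Phi)\pm\|Q\Psi\|^2\Big]dt,
\end{equation}
where $P_\pm=i[\Lambda,Q^2]\pm\pa_t(Q^2)$. We have $Q^2=\Op(q_\eta^2)+\hbar^2R$, and commuting a localized operator with $\Lambda$ costs a factor $\delta^{-1}$. So part 1 of Lemma \ref{calc} and \eqref{escape} give
$$P_\pm=2KQ^2+\delta^{-1}\Op(a_\pm)+\Op(a_0)+h^{2-3\kappa}R .$$

To handle $a_0$, take a symbol $a'$ equal to $1$ on $\supp a_0$ and compactly supported where $\chi\psi=1$ and $\xi\ne0$. Up to $O(h^N)$, $\Op(a')Y_\pm$ is a sum of operators localized in $\supp a'$ applied to $z_t$ and to the $z_j$. Hence part 2 of Lemma \ref{calc} gives $\E\int_0^T|(\Op(a_0)Y_\pm,Y_\pm)|dt\le C(\cJ_h^2+h^N)$. Applying the same lemma to $a_\pm$ and $R$, we get from \eqref{ito}
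\begin{equation}\label{pm}
2K\tn{QY_\pm}^2\pm\tn{Q\Psi}^2\le2\tn{QY_\pm}\,\tn{Q\tilde\Phi}+C\big(h^{2-3\kappa}\tn{Q'Y_\pm}^2+\cJ_h^2+h^N\big).
\end{equation}

\medskip
{\bf Step 3. The drift.} For type (a), $q_\eta$ is supported in $\{d\ge\delta/2\}$ while $\Phi_\Gamma$ is supported on $\Gamma$. Thus $\tn{Q\Phi_\Gamma}\le Ch^N$ by \eqref{energy}. For type (b), only the part of $\Phi_\Gamma$ on $\Gamma_0$ matters, and $Q:H^{-1}\to L^2$ has norm $O(h^{-1})$. In both cases
$$\tn{Q\Phi_\Gamma}+\tn{Qf}\le C(\cJ_h+h^N).$$
The Weyl symbols of $h^2\Lambda^2$ and $h^2L$ both equal $p^2+O(h^2)$ near the shell, with all derivatives. Hence $Q(\Lambda^2-L)$ is localized in $\supp q_\eta$.

In case (II), put $m(\eta)=\tn{QY_+}$. Since $\Phi_0$ and $z$ are bounded in $L^2_\cF(0,T;H^1(\R^n))$, we have $\tn{Q\tilde\Phi}\le C(\cJ_h+h)$. With $K=1$, the upper inequality in \eqref{pm} gives
\begin{equation}\label{boot}
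m(\eta)^2+\tn{Q\Psi}^2\le C\big(h^{2-3\kappa}m(\eta')^2+\cJ_h^2+\varrho_h^2\big).
\end{equation}

In case (I), put $m(\eta)=\tn{QY_+}+\tn{QY_-}$. Since $2z_t=Y_++Y_-$ and $2i\Lambda z=Y_--Y_+$, and since $Q'$ and $hQ'\Lambda$ are elliptic on $\supp q_\eta$,
\begin{equation}\label{ellz}
\tn{Rz_t}+h^{-1}\tn{Rz}\le C\big(m(\eta')+h^N\big).
\end{equation}
We have $[Q,b_1]=\hbar R$, and likewise for the components of $b_2$. Also $Q\pa_j=\Op(\mu_j)Q\Lambda+\hbar h^{-1}R$, where $\mu_j$ is a fixed bounded symbol equal to $i\xi_j/p$ near the shell. Together with \eqref{ellz}, this gives
$$\tn{Q\tilde\Phi}\le C_0m(\eta)+C\big(\hbar\,m(\eta')+\cJ_h+h^N\big).$$
Here $C_0$ depends only on the suprema of $|b_1|,|b_2|$ and the norms of the $\Op(\mu_j)$. In particular it is independent of $K$, $\eta$ and $\eta'$. Take $K=4C_0+2$, and add twice the upper inequality in \eqref{pm} to the lower one. Since $\hbar^2\le h^{2-3\kappa}$, we obtain \eqref{boot} again.

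\medskip
{\bf Step 4. Iteration.} We have $m(\eta_0)\le C$ and $2-3\kappa>0$. Using \eqref{boot} along a finite decreasing sequence from $\eta_0$ to $\eta_0/2$, we find
$$m(\eta_0/2)+\tn{\Op(q_{\eta_0/2})\Psi}\le C(\cJ_h+\varrho_h).$$
Let $\chi_0\in C_0^\infty(U_1)$ equal $1$ on $U$. For $t\in I$, the operator $\chi_0\zeta(d/\delta-1)\varphi(hD)$ is localized in the set in \eqref{ell}. Lemma \ref{calc} gives the bound for $\Psi$. The bound for $v$ follows as in \eqref{ellz} in case (I), and from $\|\varphi(hD)v\|\le Ch|v|_{H^1}$ in case (II).
\end{proof}

Now Condition \ref{c1} converts this information about one direction into information about the whole solution.

\begin{proposition}\label{link}
Let $\alpha<\beta<\alpha+1$. There are a neighborhood $I\times U'$ of $(t_0,x_0)$ and a cutoff $\psi$ such that, for all small $h=2^{-k}$,
\begin{equation}\label{onelink}
|z|_{L^2(\Omega\times I\times U')}\le Ch^{-\beta}(\cJ_h+\varrho_h).
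\end{equation}
\end{proposition}

\begin{proof}
Take $I,U,\cC$ from Proposition \ref{prop} and a neighborhood $U'\Subset U$ of $x_0$. Choose $\kappa<2/3$ and $s<1$ with $\kappa(1+s/2)\ge1+\alpha-\beta$. By Proposition \ref{layer}, the region $\{d<3\delta\}$ contributes at most $C\delta^{1+s/2}\le Ch^{-\beta}\varrho_h$ to the left side of \eqref{onelink}. It remains to consider $\mathcal V_h'=\Omega\times I\times\{x\in U':d\ge3\delta\}$.

Let $\varphi$ be one of the functions $\varphi_j$ that Condition \ref{c1} provides for $\cC$ and $\beta$. Choose $c>0$ and $\tilde\varphi\in C_0^\infty(\cC)$ equal to $1$ on the $2c$-neighborhood of $\supp\varphi$. Choose $\pi\in C_0^\infty(\{|\xi|<c\})$ equal to $1$ near $0$. Write $b_4=b^\flat+b^\sharp$ with $b^\flat=\pi(hD)b_4$. Then $|b^\flat|\le C$ and $|b^\sharp|\le Ch^\alpha$. Looking at the Fourier supports, we see that
$$\varphi(hD)b^\sharp=\varphi(hD)b_4,\qquad\varphi(hD)(b^\flat v)=\varphi(hD)\big(b^\flat\tilde\varphi(hD)v\big).$$
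If $k_h$ is the convolution kernel of $\varphi(hD)$, it follows that
\begin{align*}
v\,\varphi(hD)b_4={}&\varphi(hD)(\Psi-g)-\varphi(hD)\big(b^\flat\tilde\varphi(hD)v\big)\\
&-\int k_h(x')b^\sharp(x-x')\big(v(x-x')-v(x)\big)dx' .
\end{align*}
The last term has $L^2(\R^n)$-norm at most $Ch^{1+\alpha}\|\nabla v\|$. The kernel $k_h$ decays rapidly on the scale $h\ll\delta$. So the second term has $L^2(\mathcal V_h')$-norm at most $C|\tilde\varphi(hD)v|_{L^2(\mathcal V_h)}+Ch^N$. Proposition \ref{prop} now gives
$$|v\,\varphi_j(hD)b_4|_{L^2(\mathcal V_h')}\le C(\cJ_h+\varrho_h),\qquad j=1,\dots,J.$$
Sum over $j$, and use \eqref{rough} and $|z|\le C|v|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $\cG$ be the set of points of $(0,T)\times\R^n$ having a neighborhood $\mathcal W$ such that $|z|_{L^2(\Omega\times\mathcal W)}\le C\e^\theta$ for some $C>0$ and $\theta\in(0,1]$. It contains $(0,T)\times(\R^n\setminus\overline G)$. For the observation \eqref{obsI} it also contains $(0,T)\times G_0$.

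We claim that, for an admissible arc,
\begin{equation}\label{claim}
\mathcal Z\subset\cG\quad\Longrightarrow\quad(t_0,x_0)\in\cG .
\end{equation}
By compactness we can choose $\chi$ with $|z|_{L^2(\Omega\times\supp\chi)}\le C\e^\theta$. Then $\tn{\psi(hD)\chi\nabla z}\le Ch^{-1}\e^\theta$. Put $u=\psi(hD)(\chi z)$. By \eqref{whole}, the drift of $u_t$ has $\tn\cdot$-norm at most $Ch^{-1}$. It\^o's formula for $(u_t,u)$ gives $\tn{u_t}^2\le Ch^{-1}\tn u\le Ch^{-1}\e^\theta$. Hence $\cJ_h\le Ch^{-1}\e^{\theta/2}$. Take $\beta$ so close to $\alpha$ that $h^{-\beta}\varrho_h$ is a positive power of $h$. In case (II) this is where $\alpha<1$ is used. Optimizing \eqref{onelink} over $h$ proves \eqref{claim} for small $\e$. For the remaining $\e$ the required bound follows from $\tn z\le C$.

Let $x\in\overline G$ and $T'>T_*$. There is a finite chain of admissible arcs of total length less than $T'$ that starts at $x$. It ends in $G_0$ for \eqref{obsI}, and outside $\overline G$ for \eqref{obsB}. Indeed, push an almost minimizing path into $G$ and replace it by a broken geodesic. Add a short normal arc at the start if $x\in\Gamma$, and one across $\Gamma_0$ at the end for \eqref{obsB}.

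Apply \eqref{claim} to these arcs, beginning with the last. We get $(t,x)\in\cG$ for $T'<t<T-T'$ in case (I), and for $0<t<T-T'$ in case (II). By Condition \ref{c2} these intervals are nonempty when $T'$ is close to $T_*$. Since $\overline G$ is compact, $|z|_{L^2(\Omega\times I\times G)}\le C\e^\theta$ for some interval $I$ and some $\theta\in(0,1)$. Proposition \ref{weak} gives \eqref{holder}.

Finally assume \eqref{convex}, and define $\e$ with the $H^1(G_0)$ observation. Each point of $\overline G$ is joined to $G_0$ by one segment of type (a) and of length less than $T/2$. Take $t_0=T/2$ and $\supp\chi\subset(0,T)\times G_0$. It\^o's formula for $(z_t,\chi^2z)$ gives $\tn{\chi z_t}\le C\e$, so $\cJ_h\le C\e$. With $h^{1+\alpha}\asymp\e$, the right side of \eqref{onelink} is at most $C\e^{(1+\alpha-\beta)/(1+\alpha)}$. We conclude as before, with $\beta$ as close to $\alpha$ as we wish.
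\end{proof}

\section{Proof of Theorem \ref{t2}}

By linearity and the energy and hidden regularity estimates, we may assume that $f=g=0$. By conditioning on $\cF_0$, we may assume that $X=(z_0,z_1)$ is deterministic. Denote the observation by $\cN_T(X)$. It is the norm of the image of $X$ under a bounded linear map from $\cH^1$ to a Hilbert space. We complexify all spaces. The proof localizes $X$ in frequency by a Fourier transform in time, in the spirit of \cite{BZ}.

Choose $T'<T$ for which Condition \ref{c2} still holds. Let $\theta$ be given by Theorem \ref{t1} at time $T'$, and put $\sigma=(1-\theta)/\theta$. By Young's inequality,
\begin{equation}\label{young}
|Y|_{\cH^0}\le C\rho^\sigma\cN_{T'}(Y)+\rho^{-1}|Y|_{\cH^1},\qquad Y\in\cH^1,\ \rho\ge1 .
\end{equation}
Let $U(s)$ be the group of the equation $u_{ss}+Au=0$. Then $\E(z(s),z_t(s))=U(s)X$. The Markov property and Jensen's inequality give
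$$\cN_T(X)^2\ge\E\big[\cN_{T'}(z(s),z_t(s))^2\big]\ge\cN_{T'}(U(s)X)^2,\qquad0\le s\le T-T'.$$
Take $0\ne\chi\in C_0^\infty(0,T-T')$, and let $Y(\lambda)$ be the Fourier transform of $s\mapsto\chi(s)U(s)X$. By Plancherel's theorem,
\begin{equation}\label{planch}
\int_\R\cN_{T'}(Y(\lambda))^2d\lambda\le C\cN_T(X)^2 .
\end{equation}

Write $\jp\lambda=(1+\lambda^2)^{1/2}$. For $m\ge0$ and $j=0,1$ we have
\begin{equation}\label{equiv}
\int_\R\jp\lambda^{-2m}|Y(\lambda)|^2_{\cH^j}\,d\lambda\asymp|X|^2_{\cH^{j-m}}.
\end{equation}
Indeed, both sides split orthogonally along the eigenfunctions of $A$. On the part where $A>0$ we may use the equivalent norms defined by powers of $A$. There $U(s)=e^{is\cD}$ with $\cD$ self-adjoint and $\cD^2=A$, and $Y(\lambda)=\hat\chi(\lambda-\cD)X$. So \eqref{equiv} follows from $\int\jp\lambda^{-2m}|\hat\chi(\lambda-\lambda')|^2d\lambda\asymp\jp{\lambda'}^{-2m}$. The remaining part is finite dimensional, and both sides are positive definite on it.

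Apply \eqref{young} to $Y(\lambda)$ with $\rho=K\jp\lambda$, multiply by $\jp\lambda^{-\sigma}$, and take $L^2$ norms in $\lambda$. By \eqref{planch} and \eqref{equiv},
$$|X|_{\cH^{-\sigma}}\le CK^\sigma\cN_T(X)+CK^{-1}|X|_{\cH^{-\sigma}}.$$
A large $K$ gives \eqref{linear}. The last assertion of the theorem holds because $\theta<\frac1{1+\alpha}$ is equivalent to $\sigma>\alpha$.\qed

\section{Proof of Theorem \ref{t3}}

Here $A$ is the Dirichlet realization of $-\Delta$. As in Section 4 we take $f=g=0$ and $X$ deterministic. By density we assume that $X$ is a finite combination of eigenfunctions. Let $u=\E z$ be the free wave with data $X$, and let $S(\tau)=A^{-1/2}\sin(\tau A^{1/2})$. Let $\gamma^*$ be the adjoint of the trace map $\gamma\phi=\pa\phi/\pa\nu$, in the scale of the spaces $D(A^s)$.

Write $T=T_1+T_2$ with $T_1>2\diam G$ and $T_2>\diam G$. Choose $\chi_1\in C_0^\infty(0,T_1)$ equal to $1$ on an interval longer than $2\diam G$. Choose $\chi_2\in C_0^\infty(-T_2,T_2)$ equal to $1$ near $[-\diam G,\diam G]$.

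We shall use Holmgren's theorem in the following form: a free Dirichlet wave with data in some $\cH^s$ is zero if it vanishes in $G_0$ during a time longer than $2\diam G$. Rough data are reduced to smooth data by mollifying in time.

The first lemma says that an instantaneous source on the boundary is observable from $G_0$.

\begin{lemma}\label{impulse}
For $w\in L^2(\Gamma)$, $\ |w|_{H^{-1/2}(\Gamma)}\le C|\chi_2S(\cdot)\gamma^*w|_{H^{-1}(\R;L^2(G_0))}$.
\end{lemma}

\begin{proof}
Let $w\in H^{-1}(\Gamma)$ be such that the right side is finite. The distribution $y=1_{\{\tau>0\}}S(\tau)\gamma^*w$ is the solution of the wave equation in $\R\times G$ that vanishes for $\tau<0$ and has Dirichlet data $-\delta_0(\tau)\otimes w$.

Fix $(x,\xi')\in T^*\Gamma$ with $\xi'\ne0$. Each covector $(0,x;\mu,\xi')$ with $|\mu|>|\xi'|$ is hyperbolic. Its outgoing ray starts at $x$ in the inward unit direction with tangential part $-\xi'/\mu$. By \eqref{planes}, the plane through $x$ spanned by $\nu$ and $\xi'$ contains a point of $G_0$ off the normal line. Since $G$ is convex, we can choose $\mu$ so that the outgoing ray reaches this point, without reflection and within time $\diam G$. By interior propagation of singularities, $y$ is microlocally $H^{-1}$ along the outgoing bicharacteristic. It vanishes near the incoming one.

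We now use the classical theorem on transversal reflection \cite[Chapter IX]{Taylor}: if a solution is $H^s$ along both bicharacteristics over a hyperbolic point, its Dirichlet trace is $H^s$ at that point. Thus $\delta_0\otimes w$ is $H^{-1}$ at $(0,x;\mu,\xi')$. Its localized Fourier transform does not depend on $\mu$, and a conic neighborhood contains $\mu$-intervals of length comparable to $|\xi'|$. So $w$ is $H^{-1/2}$ at $(x,\xi')$.

It follows that $w\in H^{-1/2}(\Gamma)$. The closed graph theorem gives the asserted inequality with the additional term $C|w|_{H^{-1}(\Gamma)}$. This compact term can be removed, because the vanishing of the right side forces $\gamma^*w=0$ by Holmgren's theorem, and hence $w=0$.
\end{proof}

\begin{lemma}\label{trace}
Let $P$ be a differential operator in $x$ of order $j\ge1$ with smooth coefficients. Let $\chi\in C_0^\infty(\R)$ and $m\ge0$, and let $\tilde u$ be the free wave with data $\jp\cD^{-m}X$. Then
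$$\Big|\,|\chi Pu|_{H^{-m}(\R;L^2(\Gamma))}-|\chi P\tilde u|_{L^2(\R\times\Gamma)}\Big|\le C|X|_{\cH^{j-m-1}},\qquad|\chi Pu|_{H^{-m}(\R;L^2(\Gamma))}\le C|X|_{\cH^{j-m}}.$$
The same holds with $G$ in place of $\Gamma$.
\end{lemma}

\begin{proof}
For $Y=(y_0,y_1)$ put $\mathcal PY=Py_0|_\Gamma$. The hidden regularity theorem of \cite{LLT} states that $|\mathcal PU(\cdot)Y|_{L^2(I\times\Gamma)}\le C|Y|_{\cH^j}$ on bounded intervals $I$. Suppose that the $\cD$-spectrum of $Y$ lies in $[l,l+1)$. Then this bounds $e^{-ils}\mathcal PU(s)Y$ in $H^1(0,1;L^2(\Gamma))$, so $|\mathcal PY|_{L^2(\Gamma)}\le C|Y|_{\cH^j}$.

Split $X=\sum_{l\in\mathbb Z}X_l$ into such pieces. The Fourier transform of $\chi Pu|_\Gamma$ is $\mathcal P\hat\chi(\lambda-\cD)X$, and
$$\big|\mathcal P\hat\chi(\lambda-\cD)\big(\jp\lambda^{-m}-\jp\cD^{-m}\big)X\big|_{L^2(\Gamma)}\le C\sum_l\jp{\lambda-l}^{-2}\jp l^{-m-1}|X_l|_{\cH^j}.$$
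Taking the $L^2$ norm in $\lambda$ gives the first bound, and hidden regularity for $\tilde u$ gives the second. On $G$, use elliptic regularity instead.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
{\bf Step 1. The boundary source.} We have $z(t)=u(t)+\int_0^tS(t-s)bz(s)\,dB(s)$. By It\^o's isometry, Jensen's inequality and the oddness of $S$,
\begin{equation}\label{chaos}
|u|^2_{L^2((0,T)\times G_0)}+\frac12\int_0^{T_1}\!\int_{-T_2}^{T_2}|S(\tau)bu(s)|^2_{L^2(G_0)}d\tau ds\le\cN(z)^2 .
\end{equation}
Put $P_0=b$ and $P_{j+1}=[\Delta,P_j]$, so that $P_j$ has order at most $j$. Define
$$V_j(s,\tau)=S(\tau)P_ju(s),\qquad W_j(s,\tau)=S(\tau)\gamma^*\big(P_ju(s)|_\Gamma\big),\qquad\Box=\pa_\tau^2-\pa_s^2 .$$
Green's formula says that $A\phi=-\Delta\phi-\gamma^*(\phi|_\Gamma)$ for $\phi\in C^\infty(\overline G)$. Hence $\Box V_j=V_{j+1}+W_j$. Since $W_0=0$, we obtain
\begin{equation}\label{ident}
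\Box^4V_0=\Box^2W_1+\Box W_2+W_3+V_4,\qquad\text{where}\quad P_1u|_\Gamma=2\frac{\pa b}{\pa\nu}\frac{\pa u}{\pa\nu}.
\end{equation}

\medskip
{\bf Step 2. The term $W_1$ controls the data.} Let $(\lambda,\mu)$ be dual to $(s,\tau)$, and let $w(\lambda)$ be the Fourier transform of $\chi_1P_1u|_\Gamma$. Free waves are observable from the whole of $\Gamma$ in any time greater than $2\diam G$; see \cite{Lions}. Since $\pa b/\pa\nu\neq0$, Lemma \ref{trace} with $m=9/2$ and $m=11/2$ gives
\begin{gather}
|X|^2_{\cH^{-7/2}}\le C\int\jp\lambda^{-9}|w|^2_{L^2(\Gamma)}d\lambda+C|X|^2_{\cH^{-4}},\label{low}\\
\int\Big(\jp\lambda^{-9}|w|^2_{L^2(\Gamma)}+\jp\lambda^{-11}|w|^2_{H^1(\Gamma)}\Big)d\lambda\le C|X|^2_{\cH^{-7/2}}.\label{up}
\end{gather}
Insert in \eqref{low} the inequality $|w|^2_{L^2}\le C\rho|w|^2_{H^{-1/2}}+C\rho^{-2}|w|^2_{H^1}$, with $\rho$ a large multiple of $\jp\lambda$. Absorb the $H^1$ term by \eqref{up}, and apply Lemma \ref{impulse}. With $\chi=\chi_1(s)\chi_2(\tau)$, we get
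\begin{equation}\label{W1}
|X|^2_{\cH^{-7/2}}\le C\iint_{\R^2}\jp\lambda^{-8}\jp\mu^{-2}\big|\widehat{\chi W_1}\big|^2_{L^2(G_0)}d\lambda d\mu+C|X|^2_{\cH^{-4}}.
\end{equation}

\medskip
{\bf Step 3. Removing the resonant frequencies.} For $\chi'\in C_0^\infty(\R)$ and $\phi\in L^2(\Gamma)$, hidden regularity and duality give
\begin{equation}\label{dual}
\sup_\mu\Big|\int e^{-i\mu\tau}\chi'(\tau)S(\tau)\gamma^*\phi\,d\tau\Big|_{L^2(G)}\le C|\phi|_{L^2(\Gamma)}.
\end{equation}
For $K\ge2$ let
$$E=\big\{(\lambda,\mu):\ |\lambda|\ge1,\ |\mu|\le K|\lambda|,\ \big||\mu|-|\lambda|\big|\ge|\lambda|/K\big\}.$$
If $|\lambda|\ge1$, the integral of $\jp\mu^{-2}$ over $\{\mu:(\lambda,\mu)\notin E\}$ is at most $C/(K|\lambda|)$. By \eqref{dual}, \eqref{up} and Lemma \ref{trace}, the complement of $E$ contributes at most $CK^{-1}|X|^2_{\cH^{-7/2}}+C|X|^2_{\cH^{-4}}$ to \eqref{W1}. Fix $K$ large. Then
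\begin{equation}\label{onE}
|X|_{\cH^{-7/2}}\le C[\chi W_1]_4+C|X|_{\cH^{-4}},\qquad[F]_m^2:=\iint_E\jp\lambda^{-2m}\jp\mu^{-2}|\hat F|^2_{L^2(G_0)}d\lambda d\mu .
\end{equation}

\medskip
{\bf Step 4. Conclusion.} On $E$ we have $|\lambda^2-\mu^2|\ge\lambda^2/K$, so $[\chi W_1]_4\le C[\Box^2(\chi W_1)]_8$. By \eqref{ident},
$$\Box^2(\chi W_1)=\chi\Box^4V_0+(\Box^2\chi-\chi\Box^2)W_1-\chi(\Box W_2+W_3+V_4),$$
where the commutator $\Box^2\chi-\chi\Box^2$ has order three. Move all derivatives to the left of the cutoffs. On $E$, each derivative in $(s,\tau)$ costs at most $C\jp\lambda$. Summing over finitely many derivatives $\chi'$ of $\chi$, including $\chi$ itself, we get
$$[\chi W_1]_4\le C\sum_{\chi'}\Big([\chi'V_0]_0+[\chi'W_1]_5+[\chi'W_2]_6+[\chi'W_3]_8+[\chi'V_4]_8\Big).$$
The first term is at most $C\cN(z)$ by \eqref{chaos}. The others are at most $C|X|_{\cH^{-4}}$, by Lemma \ref{trace}, \eqref{dual} and the boundedness of $S(\tau)$ on $L^2(G)$. With \eqref{onE}, this gives
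$$|X|_{\cH^{-7/2}}\le C\cN(z)+C|X|_{\cH^{-4}}.$$
Suppose that the last term could not be dropped. Then there would be data of norm one in $\cH^{-7/2}$ with $\cN(z)\to0$, and a subsequence would converge in $\cH^{-4}$ to a nonzero limit. By \eqref{chaos}, the free wave with these limiting data would vanish in $(0,T)\times G_0$. This contradicts Holmgren's theorem.
\end{proof}

\section{A state observation problem}

Consider the semilinear equation
\begin{equation}\label{semi}
\begin{cases}
dw_t+Lw\,dt=F(w)\,dt+b_4K(w)\,dB(t)&\text{in }(0,T)\times G,\\
w=0&\text{on }(0,T)\times\Gamma,\\
(w(0),w_t(0))=X,
\end{cases}
\end{equation}
with an unknown $\cF_0$-measurable $X\in L^2(\Omega;\cH^1)$. Assume that $F,K:\R\to\R$ are globally Lipschitz, $F(0)=K(0)=0$, and
$$|K(a)-K(a')|\ge c|a-a'|,\qquad a,a'\in\R,$$
for some $c>0$. The usual contraction argument gives a unique solution, with $|w|_{H_T}\le C|X|_{L^2(\Omega;\cH^1)}$.

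In \cite[Section 5]{Lu}, identifiability and stability of the state are studied under the convexity condition described in the introduction. For \eqref{semi} they hold for every observation set.

\begin{theorem}\label{t4}
Let $b_4$ satisfy Condition \ref{c1} with $\alpha<1$, and let $T>T_*$. There are $C>0$ and $\theta\in(0,1)$ such that any two solutions $w,\hat w$ of \eqref{semi}, with data $X,\hat X$ of norm at most $M$ in $L^2(\Omega;\cH^1)$, satisfy
$$|X-\hat X|_{L^2(\Omega;\cH^0)}\le C\,\cN(w-\hat w)^\theta M^{1-\theta}.$$
In particular, either of the observations \eqref{obsB} and \eqref{obsI} determines the state.
\end{theorem}

\begin{proof}
We may assume $M>0$. Put
$$z=\frac{w-\hat w}M,\qquad\Phi_0=\frac{F(w)-F(\hat w)}M,\qquad v=\frac{K(w)-K(\hat w)}M .$$
Composition with $F$ or $K$ maps $H_0^1(G)$ into itself with a linear bound on the norm. Hence \eqref{caseII} holds with $f=g=0$, and the proof in Section \ref{s3} applies.
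\end{proof}

\section{Further comments and open problems}\label{last}

We first prove the optimality statements made in the introduction.

\begin{proposition}\label{sharp}
Let $G$ be the unit ball, $L=-\Delta$, and let $b_1,b_2,b_3,f,g$ vanish. Let $T>0$ and $\overline{G_0}\subset G$. There are deterministic data $X_h$, defined along a sequence $h\to0$, with $|X_h|_{\cH^s}\asymp h^{-s}$ for every $s$, such that $|z|_{L^2_\cF(0,T;H^1(G_0))}$ is

{\rm1.} $O(h^\alpha)$, if $b_4\in L^\infty_\cF(0,T;C^\alpha(\R^n))$ with $0<\alpha<1$;

{\rm2.} $O(h^\infty)$, if $b_4$ is a constant;

{\rm3.} $O(h^\infty)$, if $n\ge3$, $b_4=b(x)\in C^\infty(\overline G)$, and $\overline{G_0}$ misses the plane $\{x_3=\dots=x_n=0\}$.
\end{proposition}

Consequently, in the first case \eqref{holder} fails for $\theta>\frac1{1+\alpha}$ and \eqref{linear} fails for $\sigma<\alpha$. In the other two cases they fail for all exponents.

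\begin{proof}
We may use complex solutions. Let $\phi$ be the normalized first Dirichlet eigenfunction with angular part $((x_1+ix_2)/|x|)^m$, and let $h^{-2}$ be its eigenvalue. Then $hm\to1$ as $m\to\infty$. Take $X_h=(\phi,0)$. The energy estimate in $\cH^0$ gives $\tn z\le C$.

Let $D_\vartheta=-i(x_1\pa_2-x_2\pa_1)$. Let $\Pi$ be a smooth spectral cutoff that commutes with $A$ and fixes $\phi$. Then $y=(1-\Pi)z$ has zero data and solves $dy_t+Ay\,dt=(b_4y+[b_4,\Pi]z)\,dB$. Thus
\begin{equation}\label{comm}
|(1-\Pi)z|_{H_T}\le C\tn{[b_4,\Pi]z}.
\end{equation}

For parts 1 and 2, take $\Pi=\chi(hD_\vartheta)\chi(hA^{1/2})$, where $\chi$ is even, equals $1$ near $\pm1$, and is supported close to these points. The range of $\Pi$ is spanned by $O(h^{-n})$ orthonormal Bessel modes, for all of which $\overline{G_0}$ lies strictly inside the turning radius. These modes are exponentially small on $G_0$, so $\Pi:L^2(G)\to H^1(G_0)$ has norm $O(h^\infty)$. Part 2 now follows from \eqref{comm}.

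For part 1, we have $\|[e^{irD_\vartheta},b_4]\|\le C|r|^\alpha$, since $e^{irD_\vartheta}$ is a rotation. We also have $\|[\cos(rA^{1/2}),b_4]\|\le C|r|^\alpha$. To see this, cut $G$ into cubes of side $|r|$. By finite speed only neighboring cubes interact, and $b_4$ varies by $O(|r|^\alpha)$ on them. Fourier inversion gives $\|[b_4,\Pi]\|\le Ch^\alpha$, and \eqref{comm} proves part 1.

For part 3, take $\Pi_j=\chi_j(hD_\vartheta)\chi_j(-h^2\Delta_{S^{n-1}})$, $j\geq0$. Here the $\chi_j$ equal $1$ near $1$ and are supported in a small fixed neighborhood of $1$, with $\chi_{j+1}=1$ near $\supp\chi_j$. These are semiclassical pseudodifferential operators in the angular variable, microsupported over a small neighborhood of the great circle in the given plane. Hence $|\Pi_jz|_{L^2_\cF(0,T;H^1(G_0))}=O(h^\infty)$. Moreover $[b,\Pi_{j+1}]=O(h)$ and $[b,\Pi_{j+1}]\Pi_j=O(h^\infty)$ on $L^2(G)$. By \eqref{comm} and induction, $|(1-\Pi_j)z|_{H_T}=O(h^j)$ for every $j$.
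\end{proof}

We close with three questions that our arguments leave open.

\begin{itemize}
\item {\bf Nonsmooth drift.} Can Condition \ref{c2} be replaced by the mere boundedness of $b_1,b_2,b_3$? An adapted drift that is rougher than $b_4$ could react to the scattered waves and cancel them, so we expect the answer to be negative. The same difficulty prevents us from allowing $F$ in \eqref{semi} to depend on $w_t$ or $\nabla w$.

\item {\bf The optimal loss in general domains.} Each arc in the chain of Section \ref{s3} lowers the exponent $\theta$, and reflected rays are not used. It would be interesting to express the best $\sigma$ through the number of scatterings needed to reach the observer.

\item {\bf A geometric condition for smooth noise.} Theorem \ref{t3} uses a single scattering at the boundary, which keeps the tangential frequency and changes the angle. In a ball, Proposition \ref{sharp} shows that \eqref{planes} is necessary up to replacing $G_0$ by its closure. For general domains, the right condition should involve billiard paths with repeated reflections of this kind.
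\end{itemize}

\end{document}
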